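# When One Codeword Suffices: Exact Capacity of the Carbon Copy onto Dirty Paper Channel above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "carbon copy onto dirty paper" channel, a transmitter of power $P$ sends one message to $M$ receivers. Each receiver is affected by unit-variance Gaussian noise and by its own Gaussian state, and the transmitter knows all the states non-causally. We ask how much rate the states must cost before any strategy can improve on a single Gaussian dirty paper codeword. The answer depends only on $P$. For every number of receivers and every state covariance, if capacity exceeds

$$R^{\rm TH}(P)=\frac12\log\frac{1+P+\sqrt{1+P}}{2},$$

then the best single Gaussian codeword attains capacity exactly. For every $P$, the statement fails with any smaller threshold. In particular, capacity is determined whenever it is within 1.24 dB of the state-free capacity, a margin that grows to 3 dB at high power. For two receivers, and for any number of distinct scaled copies of one state, we give a necessary and sufficient condition for the single codeword to be optimal. The converse rests on an entropy inequality of Brascamp–Lieb type with one negative weight.

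**Index Terms:** Gel'fand–Pinsker problem; compound state-dependent channel; carbon copying onto dirty paper; Brascamp–Lieb inequality.

Gel'fand and Pinsker [1] found the capacity of a channel whose state is known in advance to the encoder alone. Costa [2] evaluated it for additive Gaussian state and noise, and showed that one suitably pre-coded Gaussian codeword removes the effect of the state. In the "Carbon Copy onto Dirty Paper" (CCDP) channel [3], the same message must reach $M$ receivers with different states, and in general no codeword is matched to all of them.

Rini and Shamai [4] approach the capacity of this channel to within 2.25 bits when the states have equal variances and equal pairwise correlations. Their input has a base codeword, pre-coded against the component common to all states, and a top codeword that serves one receiver at a time. When the states are close to each other, their optimization gives no power to the top codeword.

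This suggests a question that a constant-gap analysis cannot settle. *Is there a level of performance, independent of the number of receivers and of the state covariance, above which one codeword is exactly optimal?* We show that there is, and we find it for every $P$. As a result we obtain the exact capacity for states with unequal variances and arbitrary correlations, provided the resulting rate is at least $R^{\rm TH}(P)$. The states may be arbitrarily strong.

The single-codeword rate for compound channels with state appears in [3], [6]. It was once thought to be optimal in general, which was disproved in [7], [8]. For the Gaussian model, the bounds of [3], [7] meet in limiting regimes, and [4], [5] give constant gaps for particular covariances. We know of no earlier exact characterization, at finite power and finite state variance, for states of unequal variances.

Sec. I gives the model and Sec. II recalls earlier results. Sec. III develops the converse. Sec. IV treats two receivers, Sec. V treats the general channel, and Sec. VI concludes. The main text explains the arguments, and the appendices contain the complete proofs.

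## I. Channel Model

The outputs of the $M$-CCDP channel are

$$Y_m^N=X^N+cS_m^N+Z_m^N,\qquad m\in[1\ldots M].\tag{1}$$

Each $Z_m^N$ is iid $\mathcal N(0,1)$. The state vector is iid $\mathcal N(0,\Sigma_S)$, where $\Sigma_S$ is any positive semidefinite matrix. The input depends on the message $W$ and on all state sequences, and satisfies $\sum_n\mathbb E X_n^2\le NP$ with $P>0$. The capacity $\mathcal C$ is the supremum of the rates at which all receivers can decode $W$. Logarithms are natural.

Let $r$ be the rank of $\Sigma_S$, and write

$$cS_m=\langle a_m,V\rangle,\qquad V\sim\mathcal N(0,I_r),\quad a_m\in\mathbb R^r.$$

The *single-codeword scheme* has parameters $b,t\in\mathbb R^r$, with $p=P-|t|^2>0$. It uses

$$X=X_0+\langle t,V\rangle,\qquad U=X_0+\langle b,V\rangle,\tag{2}$$

where $X_0\sim\mathcal N(0,p)$ is independent of $V$. Then $I(U;Y_m)-I(U;V)=-\frac12\log\epsilon_m$, with

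$$\epsilon_m(b,t)=\frac{\mathrm{Var}[U|Y_m]}{p}=\min_\beta\left\{(1-\beta)^2+\frac{\beta^2+|b-\beta(a_m+t)|^2}{p}\right\}.\tag{3}$$

Denote the minimizer by $\beta_m$, and put $g_m=b-\beta_m(a_m+t)$. The best rate of this scheme is

$$R^{\rm G}=\max_{b,t}\min_m\left(-\tfrac12\log\epsilon_m(b,t)\right).\tag{4}$$

Let $\epsilon=\max_m\epsilon_m$, and call receiver $m$ *active* if $\epsilon_m=\epsilon$. A triple $(b,t,\lambda)$ is *stationary* if $\epsilon<1$, if $\lambda$ is a probability vector supported on the active receivers, and if $\sum_m\lambda_m\nabla\epsilon_m=0$. Written out, the last condition is

$$\sum_m\lambda_mg_m=0,\qquad \sum_m\lambda_m\beta_mg_m=\frac tp\sum_m\lambda_m(\beta_m^2+|g_m|^2).\tag{5}$$

The *rate* $R$ and the *efficiency* $\eta$ of a stationary triple are defined by

$$R=-\tfrac12\log\epsilon=\tfrac12\log(1+\eta p).$$

We write $\nu=1-\eta$.

**Lemma 1.** *The maximum in (4) is attained and is continuous in $c$. Every maximizer is part of a stationary triple.*

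*Proof:* See App. A.

## II. Related Results

• **Compound Gel'fand–Pinsker channel.** We use the following special case of the known inner bound, in which only one receiver has a private auxiliary variable.

**Theorem 1. Inner bound [7, Th. 2.6], [8, Th. 1].** *For jointly Gaussian $(V,X,U,U_1)$ with $\mathbb EX^2\le P$,*

$$\mathcal C\ge\min\Big\{I(U,U_1;Y_1)-I(U,U_1;V),\ \min_{m\ge2}I(U;Y_m)-I(U;V)\Big\}.$$

The references state this for finite alphabets, and the usual quantization argument gives the Gaussian version. A constant $U_1$ gives $\mathcal C\ge R^{\rm G}$.

Now add to (2) an independent top codeword $X_1\sim\mathcal N(0,\delta)$, reduce the power of $X_0$ to $p-\delta$, and take $U_1=X_1+\frac{\delta}{1+\delta}(X_0+\langle a_1+t,V\rangle)$. Costa's computation, conditioned on $U$, gives $\mathcal C\ge\min_mR_m^\delta$, where

$$R_m^\delta=\frac{\mathbf 1\{m=1\}}2\log(1+\delta)-\frac12\log\min_\beta\left\{(1-\beta)^2+\frac{(1+\delta)\beta^2+|b-\beta(a_m+t)|^2}{p-\delta}\right\}.\tag{6}$$

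Inputs correlated with the state, as in (2), have also been used for fast fading dirt; see the review in [9].

• **CCDP channel.** Besides the 2.25-bit result, we recall the following fact from [4].

**Lemma 2 [4, Lem. 2].** *Capacity is non-increasing in $c$.*

For two states $S$ and $\theta S$, capacity is known to within 4 bits [5, Th. IV.1]. The gap there is half a bit when $1\le\theta<1+1/\min\{\sqrt P,c\}$.

• **Brascamp–Lieb inequalities.** Let $D(\cdot)$ denote relative entropy with respect to the standard Gaussian law $\gamma$ of the appropriate dimension. Let $\mathbf T$ be a random $N\times d$ matrix and let $u_m\in\mathbb R^d$ be unit vectors. The entropic form [10] of the Gaussian Brascamp–Lieb inequality [11] states that

$$\sum_m\lambda_mu_mu_m^{\sf T}\preceq\eta I\quad\Longrightarrow\quad\sum_m\lambda_mD(\mathbf Tu_m)\le\eta D(\mathbf T).\tag{7}$$

Extensions with several terms on the right-hand side either optimize over couplings [12] or assume independence [13]. Neither is available here, because the code fixes the joint law of input and state. Our proof belongs to the family of heat-flow and martingale proofs of (7) [14], [15]. It uses a gradient formula closely related to that of [16].

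## III. A Converse for the Single-Codeword Scheme

Fix a stationary triple. As in [3], we may choose the joint law of the noises, and we take $Z_m=Z$ for all $m$. Put $\sigma^2=p+|b|^2$ and $L=(I+bb^{\sf T}/p)^{1/2}$, and define

$$T=(T_0,T')=\big(X+Z+\langle b-t,V\rangle,\ LV\big)\in\mathbb R^{1+r}.\tag{8}$$

For any input, $Y_m$ is a fixed multiple of $\langle u_m,T\rangle$, where $u_m$ is the unit vector along $(1,L^{-1}(a_m+t-b))$. Define

$$z=(1,0),\qquad s=(0,Lb/\sigma^2),\qquad e=z+s,\qquad\psi_m=\langle e,u_m\rangle u_m .$$

Under (2), $T$ equals $Ue$ plus an independent standard Gaussian vector. Thus $e$ is the direction of the codeword. The vector $\psi_m$ is the part of $e$ seen by receiver $m$, and $s$ is the part seen in the state.

**Lemma 3.** *We have $0<\eta\le1$ and $|s|^2<1/p$. For every active $m$,*

$$|\psi_m|^2=\langle\psi_m,e\rangle=|s|^2+\eta,\qquad\text{and}\qquad\sum_k\lambda_k\psi_k=s+\eta z.\tag{9}$$

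*Proof:* See App. B.

By (9), $\sum_m\lambda_m\langle u_m,e\rangle^2=\eta|e|^2+\nu|s|^2$. So the hypothesis of (7) fails whenever $\nu s\neq0$, that is, whenever the scheme is both lossy and pre-coded. The excess must be charged to the marginal law of the state, which no code can alter. The next lemma does this.

Call a vector $y$ *positive* if $\langle y,e\rangle>0$ or $y=0$. For positive $y$, set

$$\Pi(y)=\frac{yy^{\sf T}}{\langle y,e\rangle},\qquad\Pi(0)=0.$$

In what follows, $m$ ranges over the support of $\lambda$ unless stated otherwise.

**Lemma 4. An entropy inequality with one negative weight.** *Suppose there is a vector $\psi_0$ such that $\psi_0$, $\psi_0-s$ and all $\psi_m-\psi_0$ are positive, and*

$$\mathcal M:=\sum_m\lambda_m\Pi(\psi_m-\psi_0)+\nu\,\Pi(\psi_0-s)+\eta\,\Pi(\psi_0)\preceq\eta I.\tag{10}$$

*Let $\mathbf T$ be a random $N\times(1+r)$ matrix with $D(\mathbf T)<\infty$, and let $\mathbf T'$ be its last $r$ columns. Then*

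$$\sum_m\lambda_mD(\mathbf Tu_m)-\nu D(\mathbf T')\le\eta D(\mathbf T).\tag{11}$$

*Proof:* See App. C.

The proof moves all the $\psi_m$, and $s$, along straight lines to the meeting point $\psi_0$. There the positive and negative weights partly cancel. Condition (10) says that the divergence lost by $\mathbf T$ under an accompanying heat flow pays for this motion.

Let $\mathcal L$ be the span of $z$ and the vectors $e-\psi_m$. Let $\hat s$ be the orthogonal projection of $s$ on $\mathcal L$, and put

$$\omega=\frac{|\hat s|}{\sqrt{1+|\hat s|^2}}<\frac1{\sqrt{1+p}},\tag{12}$$

where the inequality follows from Lem. 3.

**Lemma 5. Optimality criterion.** *If a stationary triple of rate $R$ satisfies*

$$2\nu(1+\omega)\le1,\tag{13}$$

*then $\mathcal C=R^{\rm G}=R$.*

*Proof:* See App. D.

Although (4) is not presented as a convex program, Lem. 5 certifies that any stationary triple satisfying (13) is a global optimum.

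## IV. The 2-CCDP Channel with Any State Covariance

Consider moving a small power $\delta$ from the base codeword to a top codeword for receiver $m$. The weighted rate gains $\lambda_m\delta/2$ from the top codeword and loses $\eta\delta/2$ on the base codeword, to first order. With two receivers, this test decides whether *any* code can beat the single codeword.

**Theorem 2. Optimality of one codeword for two receivers or scaled states.** *Suppose that $M=2$, or that $\Sigma_S$ has rank one and the $a_m$ are distinct. Let $(b,t,\lambda)$ be a stationary triple attaining $R^{\rm G}$, with efficiency $\eta$. Then*

$$\mathcal C=R^{\rm G}\iff\max_m\lambda_m\le\eta.$$

*When the condition fails, the two-codeword rate (6) exceeds $R^{\rm G}$ for a suitable choice of parameters and of the receiver served.*

*Proof:* See App. E.

The term $\langle t,V\rangle$ in (2) cannot be dropped. If $M=2$ and the state variances differ, every maximizer of (4) has $t\ne0$ (App. E). Whenever Th. 2 gives capacity for such a channel, the single-layer scheme of [7], whose input is independent of the state, is therefore strictly suboptimal.

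## V. The M-CCDP Channel with Any State Covariance

For a general channel the vectors $\psi_m$ can form an arbitrary configuration subject to (9). However, (13) involves only $\nu$ and $\omega$, and (12) bounds $\omega$ in terms of the power. This leads to the main result.

**Theorem 3. Exact capacity above a sharp threshold.** *For every $M$, $\Sigma_S$, $c$ and $P$,*

$$R^{\rm G}\le\mathcal C\le\max\{R^{\rm G},R^{\rm TH}(P)\},\qquad R^{\rm TH}(P)=\frac12\log\frac{1+P+\sqrt{1+P}}2.\tag{14}$$

*In particular, $\mathcal C=R^{\rm G}$ if $R^{\rm G}\ge R^{\rm TH}(P)$ or if $\mathcal C>R^{\rm TH}(P)$. Conversely, for every $P>0$ and every $R<R^{\rm TH}(P)$, there is a two-receiver channel with $R<R^{\rm G}<\mathcal C$.*

*Proof:* See App. F for (14), and App. G for the last statement.

The threshold can be written as

$$R^{\rm TH}(P)=\tfrac12\log(1+\eta_0P),\qquad\eta_0=\frac{2+\sqrt{1+P}}{2+2\sqrt{1+P}}.$$

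As $P$ grows, $\eta_0$ decreases from $3/4$ to $1/2$. These limits are the margins in decibels quoted in the abstract.

The next two results give conditions that can be read off the covariance.

**Corollary 1. States close to a common component.** *Suppose some linear combination $S_0$ of the states satisfies*

$$\mathrm{Var}[cS_m-S_0]\le\frac{\sqrt{1+P}}{2+\sqrt{1+P}}\qquad\text{for all }m\in[1\ldots M].$$

*Then $\mathcal C=R^{\rm G}$. In particular, a bound of $1/3$ on these variances suffices for every $P$.*

*Proof:* See App. F.

The component $S_0$ may have any variance, and may be correlated with the residuals $cS_m-S_0$. Taking $S_0=0$ shows that every CCDP channel is solved for all small enough $c$.

**Theorem 4. Scaled states of any strength.** *Let $M\ge2$ and $S_m=\theta_mS$, with $S\sim\mathcal N(0,1)$ and $\theta_1>\dots>\theta_M>0$. Then $\mathcal C=R^{\rm G}$ for all $c$ if and only if*

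$$\frac{\theta_1}{\theta_M}\le1+\frac2{\sqrt{1+P}}.\tag{15}$$

*Under (15), with $\xi=(\theta_1-\theta_M)/(\theta_1+\theta_M)$,*

$$\lim_{c\to\infty}\mathcal C=\frac12\log\frac{1+P}{1+\xi^2P}.\tag{16}$$

*Proof:* See App. G.

The achievability of (16) is in [7]; the converse is the new part. For $P\ge1/3$, Cor. 1 and Th. 4 together cover the whole half-bit regime of [5] recalled in Sec. II, and close its gap.

## VI. Conclusion

For any number of receivers and any Gaussian state covariance, a single Gaussian dirty paper codeword attains the capacity of the CCDP channel whenever that capacity exceeds $R^{\rm TH}(P)$. No smaller threshold has this property, and the extremal channels have two receivers with strong, proportional states. For two receivers, and for distinct scaled states, the single codeword is optimal exactly when a weak top codeword does not help.

Below the threshold, and outside the reach of Lem. 5, we do not determine capacity. We also do not know whether the test of Th. 2 has a counterpart for three or more receivers with a general covariance.

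## Appendix A. Proof of Lem. 1

Let $A\ge\max_m|a_m|^2$. The choice $b=t=0$ gives $\max_m\epsilon_m\le\bar\epsilon:=(1+A)/(1+A+P)<1$. Whenever $\epsilon_m\le\bar\epsilon$, (3) implies

$$1-\sqrt{\bar\epsilon}\le\beta_m\le2,\qquad p\ge\beta_m^2,\qquad|g_m|\le\sqrt P.\tag{17}$$

The optimization can therefore be restricted to a compact subset of $\{|t|^2<P\}$ that depends only on $A$ and $P$. The functions $\epsilon_m$ are smooth in $(b,t,c)$, so the maximum is attained and is continuous in $c$.

At a maximizer, zero lies in the convex hull of the active gradients. Otherwise some direction would decrease all active $\epsilon_m$. Finally, the envelope theorem gives

$$\nabla_b\epsilon_m=\frac{2g_m}p,\qquad\nabla_t\epsilon_m=-\frac{2\beta_mg_m}p+\frac{2t(\beta_m^2+|g_m|^2)}{p^2},$$

which yields (5). ∎

## Appendix B. Proof of Lem. 3

We work under the Gaussian law (2). Here $T_0=U+Z$, $\mathbb E[V|U]=bU/\sigma^2$ and $\mathrm{Cov}[V|U]=L^{-2}$. Hence $T=Ue+G$, with $G$ standard Gaussian and independent of $U$. Also

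$$|s|^2=\frac{|b|^2}{p\sigma^2}=\frac1p-\frac1{\sigma^2}<\frac1p.$$

Let $m$ be active, and put $v=p\epsilon=\mathrm{Var}[U|Y_m]$. Since $\langle u_m,T\rangle=\langle e,u_m\rangle U+\langle u_m,G\rangle$, we have $1/v=1/\sigma^2+|\psi_m|^2$. By the definition of $\eta$, we also have $1/v=1/p+\eta$. This proves the first part of (9). Then $|\psi_m|\le|e|$ gives $\eta\le1$, and $\epsilon<1$ gives $\eta>0$.

The error $E_m=U-\beta_mY_m$ is uncorrelated with $\langle u_m,T\rangle$. For $w\perp u_m$, the variable $\langle w,G\rangle$ is independent of $(U,Y_m)$, so $\mathrm{Cov}[E_m,\langle w,T\rangle]=v\langle w,e\rangle$. Therefore

$$\mathrm{Cov}[E_m,T]=v(e-\psi_m),\qquad\mathrm{Cov}[E_m,T']=Lg_m.\tag{18}$$

By (5), $\sum_m\lambda_m(e-\psi_m)$ is a multiple of $z$. Its inner product with $e$ is $\nu$, so it equals $\nu z$. This is the second part of (9). ∎

We record two identities for later use. Write $\overline f=\sum_m\lambda_mf_m$. For active $m$,

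$$p\epsilon=\mathbb E[E_mU]=(1-\beta_m)p+\langle g_m,b\rangle.\tag{19}$$

Average (19) using (5), and compare the result with the average of (3). This gives

$$\overline\beta=1-\epsilon=\eta v,\qquad\overline\beta-\overline{\beta^2}=\frac{\overline{\beta^2}+\overline{|g|^2}}p>0.\tag{20}$$

## Appendix C. Proof of Lem. 4

Let $f$ be the density of $\mathbf T$ with respect to $\gamma$. Assume first that $f$ is smooth, strictly positive and constant outside a compact set.

**An interpolating functional.** For $0\preceq K\preceq I$, let $B_K$ be an $N\times(1+r)$ matrix with iid $\mathcal N(0,K)$ rows. With $\varphi(x)=x\log x$, define

$$f_K(y)=\mathbb Ef(y+B_{I-K}),\qquad F(K)=\mathbb E\,\varphi\big(f_K(B_K)\big).$$

If $K$ is an orthogonal projection, then $F(K)$ is the divergence of the corresponding marginal. In particular,

$$F(I)=D(\mathbf T),\qquad F(u_mu_m^{\sf T})=D(\mathbf Tu_m),\qquad F(I-zz^{\sf T})=D(\mathbf T').$$

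Along a $C^1$ curve of covariances, the Gaussian interpolation formula reads

$$\frac d{d\tau}\mathbb Eh(B_K)=\frac12\sum_{n,i,j}\dot K_{ij}\,\mathbb E\,\partial_{ni}\partial_{nj}h(B_K).$$

It holds for smooth $h$ with bounded derivatives, including when $K$ is singular. Apply it to both occurrences of $K$ in $F$. The terms containing $\varphi'$ cancel, and we obtain

$$\frac d{d\tau}F(K)=\frac12\mathrm{tr}\big(\Gamma(K)\dot K\big),\qquad\Gamma(K)=\mathbb E\left[\frac{(\nabla f_K)^{\sf T}\nabla f_K}{f_K}(B_K)\right]\succeq0.\tag{21}$$

If $K\preceq K'$, then $f_K(y)=\mathbb Ef_{K'}(y+B_{K'-K})$. By the Cauchy–Schwarz inequality, for every vector $w$,

$$\frac{|\nabla f_K(y)\,w|^2}{f_K(y)}\le\mathbb E\,\frac{|\nabla f_{K'}\,w|^2}{f_{K'}}(y+B_{K'-K}).$$

Averaging over $y=B_K$ gives

$$K\preceq K'\quad\Longrightarrow\quad\Gamma(K)\preceq\Gamma(K').\tag{22}$$

**The paths.** The map $\Pi$ is homogeneous of degree one. By Cauchy–Schwarz, for positive $y$ and $y'$,

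$$\Pi(y+y')\preceq\Pi(y)+\Pi(y').\tag{23}$$

We have $\Pi(\psi_m)=u_mu_m^{\sf T}\preceq I$ and $\Pi(s)\preceq I-zz^{\sf T}$. By (10), also $\Pi(\psi_0)\preceq I$. For $\tau\in[0,1]$, set

$$K_m=\Pi\big((1-\tau)\psi_0+\tau\psi_m\big),\qquad K_s=\Pi\big((1-\tau)\psi_0+\tau s\big),\qquad K=(1-\tau)\Pi(\psi_0)+\tau I.$$

These curves are smooth. Indeed, if an endpoint of a segment is zero, the corresponding curve is linear in $\tau$, and otherwise its denominator stays positive.

By (23), $K_m\preceq K\preceq I$ and $K_s\preceq K$. Applying (23) to increments along the segments gives

$$\dot K_m\preceq\Pi(\psi_m-\psi_0),\qquad-\dot K_s\preceq\Pi(\psi_0-s).$$

Now use (21), then (22), then (10):

$$\begin{aligned}\frac d{d\tau}\Big[\sum_m\lambda_mF(K_m)-\nu F(K_s)\Big]&\le\frac12\mathrm{tr}\Big(\Gamma(K)\Big[\sum_m\lambda_m\Pi(\psi_m-\psi_0)+\nu\Pi(\psi_0-s)\Big]\Big)\\&\le\frac\eta2\,\mathrm{tr}\big(\Gamma(K)[I-\Pi(\psi_0)]\big)=\eta\frac d{d\tau}F(K).\end{aligned}$$

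At $\tau=0$, the bracket on the left and $\eta F(K)$ both equal $\eta F(\Pi(\psi_0))$. Integrating over $[0,1]$ gives

$$\sum_m\lambda_mD(\mathbf Tu_m)-\nu F(\Pi(s))\le\eta D(\mathbf T).$$

By (21), $F$ is monotone, so $F(\Pi(s))\le D(\mathbf T')$. This proves (11) for smooth $f$.

**General densities.** By the chain rule, (11) is equivalent to

$$\sum_m\lambda_mD(\mathbf Tu_m)+\nu D(P_{\mathbf T}\,\|\,\gamma\otimes P_{\mathbf T'})\le D(\mathbf T).$$

The left side is lower semicontinuous in total variation. Truncate $f$ to $[1/k,k]$, approximate it boundedly and almost everywhere by smooth functions that are constant outside a compact set, and normalize. This gives densities of the above type that converge to $f$ in $L^1(\gamma)$, with divergences converging to $D(\mathbf T)$. The inequality passes to the limit. ∎

## Appendix D. Proof of Lem. 5

**Construction of the meeting point.** Suppose first that $s\in\mathcal L$. Divide $e$, $s$ and all $\psi_m$ by $|e|$. This does not change the matrices $\Pi(\cdot)$, and it makes $e$ a unit vector. By (9), we can then write

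$$s=\omega^2e+\phi,\qquad\psi_m=\alpha e+\phi_m,\qquad\phi,\phi_m\perp e,$$

where

$$\alpha=\eta+\nu\omega^2,\qquad|\phi|^2=\omega^2(1-\omega^2),\qquad|\phi_m|^2=\alpha(1-\alpha),\qquad\sum_m\lambda_m\phi_m=\nu\phi.\tag{24}$$

Put $\kappa=\nu(1+\omega)$. Then $\alpha=1-\kappa(1-\omega)$, and (13) says that $\kappa\le1/2$. Choose

$$\psi_0=\alpha\omega\,e+\kappa\phi.$$

The inner products of $e$ with $\psi_m-\psi_0$, $\psi_0-s$ and $\psi_0$ are, respectively,

$$\alpha(1-\omega),\qquad\omega(1-\omega)(1-\kappa),\qquad\alpha\omega.$$

If $\omega>0$, all three are positive. If $\omega=0$, the first is positive and $\psi_0=s=0$. So the positivity conditions of Lem. 4 hold.

Since $\Pi(y)e=y$, we have $\mathcal Me=\sum_m\lambda_m\psi_m-\nu s=\eta e$. As $\mathcal M\succeq0$, it remains to show that its trace on $e^\perp$ is at most $\eta$. By (24), the three terms of (10) contribute

$$\begin{aligned}\frac{\alpha(1-\alpha)+(\kappa^2-2\kappa\nu)|\phi|^2}{\alpha(1-\omega)}&=\kappa-\frac{\kappa^2\omega^2(1-\omega)}\alpha,\\\frac{\nu(1-\kappa)^2|\phi|^2}{\omega(1-\omega)(1-\kappa)}&=\kappa(1-\kappa)\omega,\\\frac{\eta\kappa^2|\phi|^2}{\alpha\omega}&=\frac{\kappa^2\omega(1-\omega)(1+\omega-\kappa)}\alpha.\end{aligned}$$

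The right-hand sides are also correct when $\omega=0$. Their sum is

$$\kappa+\frac{\kappa(1-\kappa)\omega}\alpha=\frac{\kappa(1+\omega-\kappa)}\alpha=\eta\,\frac{\kappa(1+\omega)}\alpha.$$

Finally, $\alpha-\kappa(1+\omega)=1-2\kappa\ge0$. This proves (10).

In general, let $o=s-\hat s$, which is orthogonal to $\mathcal L$. The vectors $e-o$, $\hat s$ and $\psi_m-o$ lie in $\mathcal L$ and satisfy (9) with the same $\lambda$ and $\eta$. For $y\in\mathcal L$ we have $\langle y,e-o\rangle=\langle y,e\rangle$, so $\Pi(y)$ is unchanged.

The construction above gives a point $\hat\psi_0\in\mathcal L$ whose matrix (10) is at most $\eta$ times the projection on $\mathcal L$. Take $\psi_0=\hat\psi_0+o$. The differences in (10) are unchanged, and $\Pi(\psi_0)\preceq\Pi(\hat\psi_0)+\Pi(o)$ by (23). Since $\Pi(o)$ is the projection on the span of $o$, (10) holds again.

**Capacity outer bound.** We return to the original normalization. Take any code of length $N$, and let $\mathbf T$ be the matrix whose rows are given by (8).

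The states are independent of $W$. So, conditionally on any message,

$$D(\mathbf T')=\frac N2\left(\frac{|b|^2}p-\log\frac{\sigma^2}p\right).$$

The first column of $\mathbf T$ is a shift of the independent noise $Z^N$. By convexity of relative entropy, conditionally on $W=w$,

$$D(\mathbf T)-D(\mathbf T')\le\frac12\sum_n\mathbb E\big[(X_n+\langle b-t,V_n\rangle)^2\,\big|\,W=w\big].$$

Lem. 4 bounds $\sum_m\lambda_mD(\mathbf Tu_m)$ by $D(\mathbf T')+\eta\,(D(\mathbf T)-D(\mathbf T'))$, for each message.

Let $Q_m=\mathcal N(0,\sigma^2/v)$ be the law of $\langle u_m,T\rangle$ under (2). The linear identity $\beta_mY_m=v\langle e,u_m\rangle\langle u_m,T\rangle$ holds under (2), where both sides equal $\mathbb E[U|Y_m]$, and hence holds for every input. It gives

$$\log\frac{dQ_m}{d\gamma}\big(\langle u_m,T\rangle\big)=\frac{\beta_m^2Y_m^2}{2v}-\frac12\log\frac{\sigma^2}v.$$

Since $I(W;Y_m^N)\le\mathbb E_WD(P_{\mathbf Tu_m|W}\|Q_m^{\otimes N})$, we conclude that

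$$\sum_m\lambda_mI(W;Y_m^N)\le\sum_n\Lambda(X_n,V_n),$$

where

$$\Lambda(X,V)=R+\frac{|b|^2}{2p}+\frac\eta2\mathbb E(X+\langle b-t,V\rangle)^2-\frac1{2v}\sum_m\lambda_m\beta_m^2\Big(1+\mathbb E(X+\langle a_m,V\rangle)^2\Big).$$

The law of $V$ is fixed, so $\Lambda$ is an affine function of $\mathbb EX^2$ and $\mathbb E[XV]$. By (20), the coefficient of $\mathbb EX^2$ is

$$\mu=\frac{\overline\beta-\overline{\beta^2}}{2v}>0.$$

Using $\beta_ma_m=b-g_m-\beta_mt$, the coefficient of $\mathbb E[XV]$ is

$$\frac1v\Big[\overline\beta(b-t)-\sum_m\lambda_m\beta_m^2a_m\Big]=\frac1v\Big[\overline{\beta g}-(\overline\beta-\overline{\beta^2})\,t\Big]=0,$$

by (5) and (20).

Under (2), we have $\mathbb E(X+\langle b-t,V\rangle)^2=\sigma^2$ and $\beta_m^2\mathbb EY_m^2=\sigma^2-v$. For that input,

$$\Lambda=R+\frac{\sigma^2}2\Big(\frac1p+\eta-\frac1v\Big)=R.$$

Hence $\Lambda=R+\mu(\mathbb EX^2-P)$ for every input. The power constraint gives $\min_mI(W;Y_m^N)\le NR$, and Fano's inequality gives $\mathcal C\le R$. Since $R\le R^{\rm G}\le\mathcal C$, the lemma follows. ∎

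## Appendix E. Proof of Th. 2

If $\eta=1$, then both (13) and $\max_m\lambda_m\le\eta$ hold, and Lem. 5 applies. Assume from now on that $\eta<1$.

**The active receivers.** If $M=2$, then $\nu z=\sum_m\lambda_m(e-\psi_m)$, so $\dim\mathcal L\le2$. If $r=1$, the ambient space itself has dimension two.

In the coordinates (24) on $\mathcal L$, the vectors $\phi_m$ therefore lie on one line and have the same nonzero length. Moreover,

$$\frac{|\sum_k\lambda_k\phi_k|^2}{|\phi_m|^2}=\frac{\nu\omega^2}\alpha<1,$$

so both signs occur.

When $r=1$, the first part of (9) leaves at most two possible values for the $\psi_m$ of an active receiver, and $\psi_m$ determines $a_m$. In both cases there are thus exactly two active receivers. Label them so that $\lambda_1\ge\lambda_2>0$. Then $(\lambda_1-\lambda_2)^2=\nu\omega^2/\alpha$, that is,

$$4\lambda_1\lambda_2=\eta/\alpha.$$

**Sufficiency.** Suppose $\lambda_1\le\eta$. Then $\nu\le1/2$ and $\lambda_1\lambda_2\ge\eta\nu$. Hence

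$$0\le1-4\nu\alpha=(1-2\nu)^2-4\nu^2\omega^2.$$

This is (13), and Lem. 5 gives $\mathcal C=R^{\rm G}$.

**Necessity.** Suppose $\lambda_1>\eta$. Differentiating (6) at $\delta=0$ and using (20),

$$\sum_m\lambda_m\partial_\delta R_m^\delta=\frac{\lambda_1}2-\frac1{2\epsilon}\left(\frac{\overline{\beta^2}}p+\frac{\overline{\beta^2}+\overline{|g|^2}}{p^2}\right)=\frac{\lambda_1-\eta}2>0.$$

We claim that $g_1\ne0$. Otherwise (18) and (9) would give $\psi_1=s+\eta z$, whose squared length is $|s|^2+\eta^2\neq|s|^2+\eta$.

The gradients $\nabla_bR_1^0$ and $\nabla_bR_2^0$ are therefore nonzero, and their $\lambda$-weighted sum vanishes. Replace $b$ by $b+\delta y$, and choose $y$ so that the two total derivatives in $\delta$ are equal. Both then equal $(\lambda_1-\eta)/2$. The inactive receivers have slack, so $\min_mR_m^\delta>R^{\rm G}$ for small $\delta>0$. ∎

**The remark after Th. 2.** Let $M=2$, and suppose that a maximizer has $t=0$. If $\eta=1$, both receivers attain the largest possible rate $\frac12\log(1+p)$. Then $\psi_1=\psi_2=e$, and so $a_1=a_2$.

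If $\eta<1$, both weights are positive. By (19), $\langle g_m,b\rangle=p(\beta_m-\overline\beta)$. By (5), $\overline{\beta g}=0$. Together these give $\overline{\beta^2}=\overline\beta^{\,2}$, so $\beta_1=\beta_2$. Since $\beta_m^2(1+P+|a_m|^2)=\sigma^2-v$, it follows that $|a_1|=|a_2|$.

## Appendix F. Proof of (14) and of Cor. 1

Suppose first that $R^{\rm G}\ge R^{\rm TH}(P)$, and take a stationary triple attaining $R^{\rm G}$. Since $p\le P$ and $R^{\rm TH}$ is increasing,

$$1+\eta p\ge\frac{1+p+\sqrt{1+p}}2.$$

Rearranging and using (12),

$$2\nu\le\frac{\sqrt{1+p}}{1+\sqrt{1+p}}\le\frac1{1+\omega}.$$

Lem. 5 gives $\mathcal C=R^{\rm G}$.

Suppose next that $R^{\rm G}<R^{\rm TH}(P)$. At zero state gain, $R^{\rm G}=\frac12\log(1+P)>R^{\rm TH}(P)$. By Lem. 1 there is a gain $c'\in(0,c)$ at which $R^{\rm G}=R^{\rm TH}(P)$. By the first case, capacity at $c'$ equals $R^{\rm TH}(P)$. Lem. 2 then gives $\mathcal C\le R^{\rm TH}(P)$ at gain $c$. This proves (14).

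For Cor. 1, write $S_0=\langle a_0,V\rangle$ and $q=\max_m|a_m-a_0|^2$. In (3), take $t=0$, $\beta=P/(1+P+q)$ and $b=\beta a_0$. This gives

$$R^{\rm G}\ge\frac12\log\Big(1+\frac P{1+q}\Big).$$

The hypothesis of the corollary is exactly $1/(1+q)\ge\eta_0$, so $R^{\rm G}\ge R^{\rm TH}(P)$. ∎

## Appendix G. Proof of Th. 4 and of the Sharpness in Th. 3

Here $a_m=c\theta_m$, and we may assume $c>0$. Let $R_\infty$ be the right-hand side of (16). Put $\beta^*=P/(1+P)$ and

$$h_\delta(\beta)=(1-\beta)^2+\frac{(1+\delta)\beta^2}{P-\delta},\qquad\text{so that}\qquad h_0(\beta)=\frac1{1+P}+\frac{(\beta-\beta^*)^2}{\beta^*}.$$

**The single-codeword rate.** Take $t=0$ and $b=2\beta_0a_1a_M/(a_1+a_M)$, and use the coefficient $\beta=b/a_m$ at receiver $m$. This coefficient is $\beta_0(1-\xi)$ at receiver 1 and $\beta_0(1+\xi)$ at receiver $M$. For the other receivers it lies strictly between these values. The choice $\beta_0=\beta^*$ gives $R^{\rm G}\ge R_\infty$ for every $c$.

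Conversely, at a maximizer, (17) gives $|b-\beta_ma_m|\le3\sqrt P$ for all $m$. Hence $\beta_1\theta_1-\beta_M\theta_M\to0$ as $c\to\infty$. Every limit point of $(\beta_1,\beta_M)$ therefore has the form $(\beta_0(1-\xi),\beta_0(1+\xi))$ with $\beta_0\ge0$. One of these two numbers is at distance at least

$$|\beta_0-\beta^*|+\beta_0\xi\ge\beta^*\xi$$

from $\beta^*$. Since $\epsilon_m\ge h_0(\beta_m)$, we conclude that $R^{\rm G}\to R_\infty$.

**Below the critical ratio.** Let $\xi^*=1/(1+\sqrt{1+P})$, the positive root of $P\xi^2+2\xi-1$. The rate $R_\infty$ decreases in $\xi$ and equals $R^{\rm TH}(P)$ at $\xi^*$. Condition (15) is equivalent to $\xi\le\xi^*$. Under this condition, (14) gives $\mathcal C=R^{\rm G}$ for all $c$, and (16) follows.

**Above the critical ratio.** Let $\xi>\xi^*$. With the same choices of $b$, $t$ and $\beta$, the rates (6) of receivers 1 and $M$ are at least

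$$\tfrac12\log(1+\delta)-\tfrac12\log h_\delta\big(\beta_0(1-\xi)\big)\qquad\text{and}\qquad-\tfrac12\log h_\delta\big(\beta_0(1+\xi)\big).$$

These expressions do not depend on $c$. At $(\beta_0,\delta)=(\beta^*,0)$ both equal $R_\infty$, and the other receivers have slack that is also independent of $c$. At this point,

$$\partial_{\beta_0}h_\delta\big(\beta_0(1\mp\xi)\big)=\mp2\xi(1\mp\xi),\qquad\partial_\delta h_\delta\big(\beta_0(1\mp\xi)\big)=\frac{(1\mp\xi)^2}{1+P}.$$

Weight the two rates by $(1+\xi)/2$ and $(1-\xi)/2$. Their nonzero derivatives in $\beta_0$ then cancel. The weighted derivative in $\delta$ is

$$\frac{1+\xi}4-\frac{1-\xi^2}{2(1+\xi^2P)}=\frac{(1+\xi)(P\xi^2+2\xi-1)}{4(1+\xi^2P)}>0.$$

As in App. E, a joint perturbation of $\beta_0$ and $\delta$ increases both rates. So $\mathcal C\ge R_\infty+\Delta$, for some $\Delta>0$ independent of $c$. Since $R^{\rm G}\to R_\infty$, we have $\mathcal C>R^{\rm G}$ for all large $c$. This proves Th. 4.

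Finally, given $R<R^{\rm TH}(P)$, take $M=2$ and choose $\xi>\xi^*$ so close to $\xi^*$ that $R_\infty>R$. For large $c$,

$$R<R_\infty\le R^{\rm G}<\mathcal C,$$

which is the last statement of Th. 3. ∎
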